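# THE DEGREE OF POLYNOMIAL DECISION RULES FOR RELAXED LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded linear complementarity constraints which depend affinely on an uncertain parameter in an interval. We study the smallest Scholtes relaxation parameter $\tau_k$ for which they admit a polynomial decision rule of degree $k$. A finite polyhedral criterion divides such systems into seven types. According to the type, $\tau_k$ vanishes, decays geometrically, lies between constant multiples of $(k\log\log k)^{-2}$ and $k^{-2}$, has exact order $(\log k/k)^2$, $1/k$ or $\log k/k$, or stays away from zero. All seven types occur, and both ends of the range in the third type are attained. For monotone problems which are solvable at every parameter value, only the orders $0$, $k^{-2}$ and $1/k$ remain. For two stage programs with a P-matrix second stage and a parameter in a cube, we show that degree $O(\tau^{-1/2})$ suffices at relaxation level $\tau$. This order is necessary at every first stage decision whose equilibrium is not affine.

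**Key words.** Robust equilibrium constraints, polynomial decision rule, Scholtes relaxation, rate of convergence, parametric linear complementarity problem.

**AMS subject classifications.** 90C33, 90C15, 90C31, 41A29.

## 1. Introduction

Once its first stage decision is fixed, a two stage stochastic mathematical program with complementarity constraints (SMPEC) asks for a function $y(\cdot)$ such that

$$0\le G(\xi,y(\xi))\perp H(\xi,y(\xi))\ge 0,\qquad \forall \xi\in\Xi. \tag{1.1}$$

Liu and Xu [10, Section 4] proposed to relax (1.1) in the manner of Scholtes [15] and then to restrict $y(\cdot)$ to polynomials of degree at most $k$. This leads to

$$\text{(PDR)}\qquad (\xi,y(\xi))\in P,\qquad G_i(\xi,y(\xi))\,H_i(\xi,y(\xi))\le\tau,\qquad \forall \xi\in\Xi,\ i=1,\dots,m, \tag{1.2}$$

where $P$ collects the constraints $G\ge0$, $H\ge 0$ and any further ones. They give a condition under which some degree is feasible, and from then on assume feasibility. Our question is how large the degree has to be for a given $\tau$.

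As in [10], the parameter is a scalar, and we take $\Xi=[-1,1]$. Except in Theorem 5.1, we make the following standing assumption.

> $P\subset\mathbb R\times\mathbb R^n$ is a polytope whose projection on the first coordinate is $\Xi$. The maps $G,H:\mathbb R^{1+n}\to\mathbb R^m$ are affine and nonnegative on $P$.

For $k\ge1$, let $\tau_k$ be the smallest $\tau$ for which (1.2) has a polynomial solution of degree at most $k$. The assumption also covers an unbounded polyhedron $P$, provided that (1.1) is solvable for each $\xi$ and the relaxed feasible set is bounded for some $\tau_0>0$. Indeed, adding a large box then leaves $\min\{\tau_k,\tau_0\}$ unchanged.

Decision rules go back to Ben-Tal et al. [2]. Bampou and Kuhn [1] studied the convergence of polynomial rules for linear programs. For complementarity problems, Xie and Shanbhag [16] minimize the worst case gap over static solutions, Biefel et al. [3, 4] characterize exact affine rules, and Chen, Sun and Xu [6] analyse piecewise constant rules. The results of [3, 4], which allow several parameters, correspond to the case $\tau_1=0$. Fernando [8] estimates the degree of polynomial paths inside unions of convex polyhedra. We are not aware of earlier rates in $k$ for (1.2). Our contributions are as follows.

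- **Classification.** Every system has one of seven types, which can be read from the faces of $P$ (Theorem 2.1). The type determines $\tau_k$ up to constant factors, with two exceptions. In the geometric type we do not compute the ratio. In the third type the bounds differ by a factor $(\log\log k)^2$, and examples show that neither bound can be improved.
- **Monotone problems.** For a monotone linear complementarity problem (LCP) which is solvable for every $\xi$, either $\tau_k=0$, or $\tau_k\asymp k^{-2}$, or $\tau_k\asymp 1/k$. The last case occurs exactly when an explicit linear function of the equilibrium jumps (Corollary 5.2).
- **Two stage SMPECs.** For a P-matrix second stage with parameter in a cube, we find the order of the degree needed for feasibility and bound the error in the optimal value (Theorem 5.1).

The rate is not determined by the equilibria alone. Example 6.2 gives two LCPs whose equilibria agree up to a zero coordinate, with rates $1/k$ and $(\log k/k)^2$.

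We write $z=(\xi,y)$ and $\pi z=\xi$, and say that $z$ lies *above* $\xi$. A *rule* is a map $z:\Xi\to P$ with $\pi z(\xi)=\xi$. Its *residual* is $\sup_{\xi,i}G_i(z(\xi))H_i(z(\xi))$. For a polynomial, $\|\cdot\|$ is the maximum norm on $\Xi$. The letters $c,C$ denote positive constants which may depend on the data but not on $k$. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\ll b$ if $a/b\to0$. After rescaling, we may assume $G_i,H_i\le1$ on $P$.

## 2. Seven types of equilibrium constraints

For $z,z'\in P$, define

$$B(z,z'):=G(z)^TH(z')+G(z')^TH(z).$$

This function is nonnegative, symmetric and affine in each argument. We call $z$ and $z'$ *compatible* if $B(z,z')=0$. The equilibria form the set $S:=\{z\in P:B(z,z)=0\}$, with fibres $S(t):=S\cap\pi^{-1}(t)$. A *selection* is a rule with values in $S$. For $z,z'\in S$,

$$B(z,z')=-(G(z)-G(z'))^T(H(z)-H(z'))\le C\|z-z'\|^2. \tag{2.1}$$

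Let $\mathcal F$ be the family of nonempty faces of $P$ contained in $S$. The smallest face containing a point of $S$ belongs to $\mathcal F$, so $S$ is the union of $\mathcal F$. Finitely many points of $S$ are pairwise compatible if and only if their barycentre is in $S$, that is, if and only if they lie in one member of $\mathcal F$.

The projections $-1=t_0<\dots<t_\ell=1$ of the vertices of $P$ are the *breakpoints*. Put $J_j:=(t_{j-1},t_j)$. A face with one point above $J_j$ has points above every $\xi\in\operatorname{cl}J_j$. A *branch* over $J_j$ is a connected component $K$ of $S\cap\pi^{-1}(J_j)$. It is the union of the sets $F\cap\pi^{-1}(J_j)$ over those $F\in\mathcal F$ which meet it. For an endpoint $t$ of $J_j$, write $K(t):=\operatorname{cl}K\cap S(t)$.

For $-1<t<1$, define

$$S^-(t):=\{a\in S(t): B(a,v)=0\text{ for some }v\in P\text{ with }\pi v<t\},$$

and define $S^+(t)$ in the same way with $\pi v>t$. The point $v$ need not be an equilibrium. Moving from $a$ towards $v$ changes the parameter by $h$ at the price of a residual $O(h^2)$. We can always take $v$ to be a vertex, so $S^\pm(t)$ are finite unions of polytopes.

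Let $t$ be an interior breakpoint, and let $K$ and $K'$ be branches immediately to its left and right. Then $K(t)\subset S^-(t)$ and $K'(t)\subset S^+(t)$. We distinguish five ways of linking $K$ to $K'$. All paths are polygonal and may reduce to a point.

- **(L2)** Some member of $\mathcal F$ meets both $K$ and $K'$.
- **(L3)** $K(t)\cap K'(t)\neq\emptyset$.
- **(L4)** $K(t)$ is joined to $K'(t)$ by a path in $S^-(t)$ followed by a path in $S^+(t)$.
- **(L5)** $K(t)$ is joined to $K'(t)$ by a path in $S^-(t)$, one segment in $S(t)$, and a path in $S^+(t)$, in this order.
- **(L6)** $K(t)$ is joined to $K'(t)$ by a path in $S(t)$.

Condition **(C1)** is that some member of $\mathcal F$ projects onto $\Xi$, or equivalently that there is an affine selection. For $2\le i\le6$, condition **(C$i$)** is that there are branches $K_j$ over $J_j$, $j=1,\dots,\ell$, such that every consecutive pair satisfies (L$i$). Each of these conditions implies the next, and each involves only finitely many polytopes. The *type* of the system is the least $i$ for which (C$i$) holds. It is 7 if none holds.

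**THEOREM 2.1. (Classification)** *Under the standing assumption, the following hold for all $k\ge16$.*

| Type | Behaviour of $\tau_k$ |
|---|---|
| 1 | $\tau_k=0$ |
| 2 | $c\,16^{-k}\le\tau_k\le Ce^{-ck}$ |
| 3 | $c\,(k\log\log k)^{-2}\le\tau_k\le Ck^{-2}$ |
| 4 | $\tau_k\asymp(\log k/k)^2$ |
| 5 | $\tau_k\asymp 1/k$ |
| 6 | $\tau_k\asymp\log k/k$ |
| 7 | $\tau_k\asymp1$ |

*If the type is 3 and $S(t)$ is convex at every interior breakpoint, then $\tau_k\asymp k^{-2}$.*

In particular, if (1.2) can be solved for every $\tau>0$, then degree $O(\tau^{-1}\log(1/\tau))$ suffices as $\tau\to0$. We prove the upper bounds in Section 3 and the lower bounds in Section 4. The next lemma explains (C2) and (C3).

**LEMMA 2.1. (Piecewise affine selections)**

*(i) Let $K$ be a branch over $(t,t')$, and let $a\in K(t)$ and $b\in K(t')$. There is a continuous piecewise affine selection on $[t,t']$ from $a$ to $b$.*

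*(ii) Under (C2), there is a continuous piecewise affine selection on $\Xi$ in which any two consecutive segments lie in one member of $\mathcal F$.*

*(iii) Condition (C3) holds if and only if there is a continuous selection. Condition (C2) holds if and only if there is a continuously differentiable one.*

*Proof.* Part (i). Choose $F_1\ni a$ and $F_s\ni b$ in $\mathcal F$, both meeting $K$. By connectedness they are joined by a chain $F_1,\dots,F_s$ in $\mathcal F$ such that each $F_i\cap F_{i+1}$ meets $K$. These intersections are faces, so they have points above every $\xi\in(t,t')$. Choose $z_i,z_i'\in F_i\cap F_{i+1}$ with $t<\pi z_1<\pi z_1'<\pi z_2<\dots<t'$. The polygon $a,z_1,z_1',z_2,\dots,b$ is the required selection. Any two of its consecutive segments lie in one $F_i$.

Part (ii). At each interior breakpoint $t_j$, choose a point above $t_j$ in the face given by (L2). In part (i), use this face as the last one over $J_j$ and the first one over $J_{j+1}$.

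Part (iii). A continuous selection stays in one branch over each $J_j$, so it gives (C3). The converse follows from (i). Under (C2), we can round each corner of the selection in (ii) inside a convex face.

Conversely, let $z(\cdot)$ be a differentiable selection and $t$ an interior breakpoint. Each inequality of $P$ which is active at $z(t)$ has zero derivative along $z(\cdot)$ at $t$. Hence the tangent line lies, near $z(t)$, in the smallest face $F$ containing $z(t)$. Thus $F\in\mathcal F$ has points on both sides of $t$. For $\xi$ near $t$, any member of $\mathcal F$ containing $z(\xi)$ contains $z(t)$, and hence $F$. Therefore $F$ meets both branches of the selection. ∎

## 3. Upper bounds

We obtain polynomial rules by averaging. To stay in $P$, the average must be positive and must reproduce affine functions exactly. Polynomial operators with these properties and Jackson's order of approximation are known; see [9] and the references there. We also need control of their tails, so we give a construction from the classical generalized Jackson kernel.

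**LEMMA 3.1. (Polynomial averaging)** *There is an absolute constant $\kappa$ such that, for all integers $r\ge1$ and $k\ge3r$, there are $\Xi$-valued random variables $\eta_\xi$, $\xi\in\Xi$, with the following properties.*

*(a) $\mathbb E[f(\eta_\xi)]$ is a polynomial in $\xi$ of degree at most $k$ for each bounded Borel function $f$.*

*(b) $\mathbb E[\eta_\xi]=\xi$.*

*(c) $\operatorname{Prob}\{|\eta_\xi-\xi|\ge u\}\le(\kappa r/(ku))^{2r}$ for all $u>0$.*

*Proof.* Step 1. Put $s=r+2$ and $N=\lfloor k/s\rfloor\ge k/(6r)$, and let

$$D(\varphi):=\left(\frac{\sin(N\varphi/2)}{N\sin(\varphi/2)}\right)^{2s}.$$

This is a polynomial in $\cos\varphi$ of degree $s(N-1)$. Let $\varphi\in[0,\pi]$ be random, with density proportional to $D(\varphi)\sin\varphi\,(1-\cos\varphi)$. We have $D\ge(2/\pi)^{2s}$ on $[0,1/N]$ and $D(\varphi)\le(\pi/(N\varphi))^{2s}$ throughout. Hence

$$\operatorname{Prob}\{\varphi\ge u\}\le C\,\frac{(\pi/N)^{2s}u^{4-2s}}{(2/\pi)^{2s}N^{-4}}\le\frac12\left(\frac{\kappa r}{ku}\right)^{2r} \tag{3.1}$$

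for a suitable absolute constant $\kappa$.

Step 2. Given $Y$ on the unit sphere of $\mathbb R^3$, let $X$ be uniform in the cap of random angular radius $\varphi$ about $Y$. The density of $X$ is proportional to $\int_{\arccos(X^TY)}^\pi D(\varphi)\sin\varphi\,d\varphi$. This is a polynomial in $X^TY$ of degree $s(N-1)+1$. Define

$$\Psi(\xi,t):=\operatorname{Prob}\{X_3\le\xi\mid Y_3=t\}.$$

Averaging the density over the circle $X_3=x$ gives a polynomial in $x$ of no larger degree. Since area on the sphere projects to a multiple of $dx$, the function $\Psi$ is a polynomial in $\xi$ of degree at most $s(N-1)+2\le k$. It is continuous in $t$.

It is also nonincreasing in $t$. To see this, take $Y,Y'$ with $Y_3<Y_3'$, and caps $U,U'$ of equal radius about them. The reflection which exchanges $Y$ and $Y'$ maps $U'\setminus U$ onto $U\setminus U'$ and lowers the third coordinate of each point of $U'\setminus U$. So $U$ has at least as much area in $\{X_3\le\xi\}$ as $U'$.

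Step 3. Define a law on $\Xi$ by $\operatorname{Prob}\{\eta_\xi>t\}=\Psi(\xi,t)$ for $-1\le t<1$. By Lagrange interpolation, it is a linear combination of $k+1$ fixed laws whose coefficients are polynomials in $\xi$ of degree at most $k$. This gives (a). If $Y$ is uniform, so is $X$. Therefore $\int_{-1}^1\Psi(\xi,t)\,dt=1+\xi$, which is (b). Finally, $|X_3-Y_3|\le\varphi$. Hence each of the events $\eta_\xi>\xi+u$ and $\eta_\xi<\xi-u$ has probability at most $\operatorname{Prob}\{\varphi\ge u\}$. Now (c) follows from (3.1) and the continuity of the bound in $u$. ∎

Two choices of $r$ will recur. For $r=2$,

$$\mathbb E|\eta_\xi-\xi|^2\le Ck^{-2},\qquad \operatorname{Prob}\{|\eta_\xi-\xi|\ge u\}\le C(ku)^{-4}. \tag{3.2}$$

For $r=\lceil2\log k\rceil$ and $h_k:=e\kappa r/k\asymp\log k/k$,

$$\operatorname{Prob}\{|\eta_\xi-\xi|\ge u\}\le k^{-4}(h_k/u)^{2r}. \tag{3.3}$$

If $z(\cdot)$ is a Borel rule, then $\bar z(\xi):=\mathbb E[z(\eta_\xi)]$ is a polynomial rule of degree at most $k$, by (a), (b) and the convexity of $P$. Let $\eta_\xi'$ be an independent copy of $\eta_\xi$. Since $B$ is affine in each argument,

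$$\tau_k\le\sup_\xi\tfrac12B(\bar z(\xi),\bar z(\xi))=\sup_\xi\tfrac12\,\mathbb E\big[B(z(\eta_\xi),z(\eta'_\xi))\big]. \tag{3.4}$$

**PROPOSITION 3.1. (Upper bounds)** *The upper bounds in Theorem 2.1 hold.*

*Proof.* Types 1 and 7 are immediate. Since $\tau_k\le1$, we may take $k$ large.

Step 1. Types 2 and 3. For type 2, take the selection in Lemma 2.1(ii). There is $\sigma>0$ such that $B(z(\xi),z(\xi'))=0$ whenever $|\xi-\xi'|<\sigma$. Take $r=\lfloor ck\rfloor$ with $c=\min\{1/3,\sigma/(2e\kappa)\}$. Then $|\eta_\xi-\xi|\ge\sigma/2$ has probability at most $e^{-2r}$, and (3.4) gives geometric decay.

For type 3, Lemma 2.1(i) provides a Lipschitz selection. The bound follows from (2.1), (3.2) and (3.4).

Step 2. States. For types 4–6, fix the branches and the linking paths. By Lemma 2.1(i), there is a selection $z(\cdot)$ which is continuous and piecewise affine on each $J_j$, and whose one-sided limits at interior breakpoints are the ends of the linking paths. We modify it near each such breakpoint $t$.

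A *left state* is a pair $(a,v)$ with $a\in S(t)$, $v\in P$ and $\pi v<t$. A *right state* is such a pair with $\pi v>t$. On its own side of $t$ and close to $t$, a state defines the rule

$$\xi\mapsto(1-\lambda)a+\lambda v,\qquad\lambda=\frac{\xi-t}{\pi v-t}. \tag{3.5}$$

Near $t$, the selection is given by two states $(a^-,u^-)$ and $(a^+,u^+)$ with $B(a^\pm,u^\pm)=0$. Call states $(a,v)$ and $(a',v')$ *matched* if each of $a,a'$ is compatible with each of $a,a',v,v'$.

Under (L4) or (L5), subdivide the path in $S^-(t)$ into $a^-=a_0,a_1,\dots,a_s$, so that $a_{i-1}$ and $a_i$ are both compatible with one vertex $v_i$ with $\pi v_i<t$. This is possible because $P$ has finitely many vertices. Form the list

$$(a_0,u^-),\ (a_0,v_1),\ (a_1,v_1),\ (a_1,v_2),\ \dots,\ (a_s,v_s).$$

Continue it by the analogous list of right states, ending with $(a^+,u^+)$. Each state is matched with itself. Consecutive states are matched, except possibly the last left state and the first right state under (L5). The first entries of that pair are still compatible.

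Under (L6), let $a_0,\dots,a_s$ be the corners of the path and use the list $(a_0,u^-),\dots,(a_s,u^-),(a_s,u^+)$. Again, consecutive first entries are compatible.

Step 3. The modified rule. Give the states consecutive half-open intervals of a small length $h$, with the left states before $t$ and the right states after it. Define $z_h$ by (3.5) on these intervals, at every interior breakpoint, and put $z_h=z$ elsewhere. Note that $\lambda=O(h)$ on each interval, and that $z_h$ agrees with $z$ on the first and last interval of each list.

Let $|\xi-\xi'|<h$. If one of these points belongs to no state, then both values of $z_h$ lie on one Lipschitz piece of $z$, and (2.1) gives $B(z_h(\xi),z_h(\xi'))\le Ch^2$. Otherwise they belong to equal or consecutive states $(a,v)$ and $(a',v')$, and

$$B(z_h(\xi),z_h(\xi'))\le\lambda B(v,a')+\lambda'B(a,v')+\lambda\lambda'B(v,v').$$

This is always $O(h)$, and it is $O(h^2)$ for matched states. For the exceptional pair under (L5), the points lie on opposite sides of $t$, so $\lambda+\lambda'\le C|\xi-\xi'|$. Thus, for $|\xi-\xi'|<h$,

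$$B(z_h(\xi),z_h(\xi'))\le\begin{cases}Ch^2&\text{in type 4},\\ C(h^2+|\xi-\xi'|)&\text{in type 5},\\ Ch&\text{in type 6}.\end{cases}$$

Apply (3.4) to $z_h$. In types 4 and 6, use (3.3) with $h=2h_k$. The event $|\eta_\xi-\eta_\xi'|\ge h$ then has probability at most $2k^{-4}$. In type 5, use (3.2) with $h=k^{-1/2}$. This event then has probability $O(k^{-2})$, and $\mathbb E|\eta_\xi-\eta_\xi'|\le C/k$. The three bounds follow. ∎

## 4. Lower bounds

The lower bounds rest on the fact that two polynomials with a small product cannot both be large at nearby points. The global form of this fact is classical; see Mahler [11] and Pritsker [13]. We need a local form.

Fix $t\in(-1,1)$ and put $d_t=(1-|t|)/2$. Bernstein's inequalities [5] imply that a polynomial $p$ of degree at most $k$ satisfies

$$|p(\zeta)|\le e^{Ck|\operatorname{Im}\zeta|}\|p\|,\qquad|p'(\xi)|\le Ck\|p\| \tag{4.1}$$

for complex $\zeta$ and real $\xi$ within distance $d_t$ of $t$. Here $C$ depends only on $t$.

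**LEMMA 4.1. (Local product inequality)** *Let $p,q$ be real polynomials of degree at most $k$, with $\|p\|,\|q\|\le1$ and $\|pq\|\le\epsilon\le1$. Let $\Lambda\ge4$ and $2\Lambda\rho\le d_t$. Then, with $C$ depending only on $t$,*

$$|p(\xi)q(\xi')|\le\epsilon^{1-2/\Lambda}\Lambda^{Ck\rho},\qquad\forall\,\xi,\xi'\in[t-\rho,t+\rho].$$

*Proof.* By symmetry we may assume $\xi>\xi'$, the case of equality being trivial. Put $\mu=(\xi+\xi')/2$ and $x=(\xi-\xi')/2\le\rho$. Consider

$$f(\zeta):=p(\mu+\zeta)\,q(\mu-\zeta)$$

on the half disc $|\zeta|<\Lambda x$, $\operatorname{Re}\zeta>0$. Since $q$ is real, $|f(is)|=|(pq)(\mu+is)|$ for real $s$. By (4.1), we have $\log|f(is)|\le\log\epsilon+Ck|s|$ on the diameter, and $\log|f|\le Ck\Lambda x$ on the arc.

Seen from the point $x$, the arc has harmonic measure $(4/\pi)\arctan(1/\Lambda)\le2/\Lambda$. On the diameter, harmonic measure is bounded by that of the half plane, namely $x\,ds/(\pi(x^2+s^2))$. Since $\log|f|$ is subharmonic [14],

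$$\log|f(x)|\le\Big(1-\frac2\Lambda\Big)\log\epsilon+2Ckx+\frac{Ckx}{\pi}\log(1+\Lambda^2).$$

As $f(x)=p(\xi)q(\xi')$, the result follows. ∎

**PROPOSITION 4.1. (Fast rules force links)** *Suppose that, for infinitely many $k$, there is a polynomial rule $z_k$ of degree at most $k$ with residual at most $\epsilon=\epsilon_k\to0$. Then (C6) holds. Moreover:*

*(i) if $\epsilon\ll\log k/k$, then (C5) holds;*

*(ii) if $\epsilon\ll1/k$, then (C4) holds;*

*(iii) if $\epsilon\ll(\log k/k)^2$, then (C3) holds;*

*(iv) if $\epsilon\ll(k\log\log k)^{-2}$, then (C2) holds;*

*(v) if $\epsilon\ll k^{-2}$ and $S(t)$ is convex at every interior breakpoint, then (C2) holds.*

*Proof.* Increasing $\epsilon$ if necessary, we assume $\epsilon\ge k^{-3}$. We take $k$ large and pass to subsequences without comment. Each case uses sequences $\theta,\rho\to0$ with

$$\sqrt\epsilon\ll\theta\ll\rho.$$

Further requirements on them are stated where needed. Lemma 4.1 will be applied to the polynomials $G_i(z_k(\cdot))$ and $H_i(z_k(\cdot))$.

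Step 1. Choice of branches. Triangulate $P$ without new vertices. This gives continuous barycentric coordinates $z=\sum_v\lambda_v(z)v$, where $v$ runs over the vertices. Let $\beta>0$ be a lower bound for all positive values of the $G_i$ and $H_i$ at vertices. Then

$$G_i(v)>0\ \Rightarrow\ G_i(z)\ge\beta\lambda_v(z),\qquad H_i(v)>0\ \Rightarrow\ H_i(z)\ge\beta\lambda_v(z). \tag{4.2}$$

Call $v$ *heavy at* $\xi$ if $\lambda_v(z_k(\xi))>\theta$. As soon as $\theta\ge\sqrt\epsilon/\beta$, (4.2) shows that the vertices heavy at $\xi$ are compatible with each other and with themselves. Hence

$$\gamma_k(\xi):=\frac{\sum_v(\lambda_v(z_k(\xi))-\theta)_+\,v}{\sum_v(\lambda_v(z_k(\xi))-\theta)_+}$$

is a continuous path in $S$ with $\|\gamma_k(\xi)-z_k(\xi)\|\le C\theta$. The same construction with threshold $\sqrt\epsilon/\beta$ gives

$$\operatorname{dist}(z_k(\xi),S)\le C\sqrt\epsilon. \tag{4.3}$$

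Since $\theta\ll\rho$, the set $\gamma_k([t_{j-1}+\rho,t_j-\rho])$ lies above $J_j$. It therefore lies in one branch $K_j$, which we may assume independent of $k$.

Fix an interior breakpoint $t=t_j$, and write $K=K_j$ and $K'=K_{j+1}$. It remains to link these branches. The limits $a^\pm$ of $z_k(t\pm\rho)$ satisfy $a^-\in K(t)$ and $a^+\in K'(t)$.

Step 2. Link (L6). The sets $z_k([t-\rho,t+\rho])$ converge in the Hausdorff metric to a connected subset of $S(t)$ containing $a^-$ and $a^+$. Each component of a finite union of polytopes is polygonally connected. This gives (L6).

Step 3. Links (L5) and (L4). In case (i), choose $\delta$ with $\epsilon\ll\delta\ll\log k/k$. In case (ii), choose it with $\epsilon\ll\delta\ll1/k$. In both cases take $\rho\ge\delta$.

Suppose that $z_k(\xi_k)\to a$, where $t-\rho\le\xi_k\le t-\delta$. We claim that $a\in S^-(t)$. If a vertex $v$ is incompatible with $a$, say $G_i(a)>0$ and $H_i(v)>0$, then

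$$\beta\lambda_v(z_k(\xi_k))\le H_i(z_k(\xi_k))\le\epsilon/G_i(z_k(\xi_k))=O(\epsilon).$$

If every vertex with $\pi v<t$ were incompatible with $a$, we would get $\xi_k\ge t-O(\epsilon)$. This contradicts $\epsilon\ll\delta$ and proves the claim.

Let $b^\pm$ be the limits of $z_k(t\pm\delta)$. As in Step 2, $a^-$ is joined to $b^-$ by a path in $S^-(t)$. Similarly, $b^+$ is joined to $a^+$ by a path in $S^+(t)$. In case (i), Lemma 4.1 with radius $\delta$ and $\Lambda=4$ gives

$$G_i(z_k(t\pm\delta))\,H_i(z_k(t\mp\delta))\le\epsilon^{1/2}k^{o(1)}\to0.$$

So $b^-$ and $b^+$ are compatible, and (L5) holds. In case (ii), (4.1) gives $\|z_k(t+\delta)-z_k(t-\delta)\|\le Ck\delta\to0$. So $b^-=b^+$, and (L4) holds.

Step 4. Link (L3). In case (iii), take $\rho\ll\log k/k$, and let $a$ be the limit of $z_k(t)$. Lemma 4.1 with $\Lambda=8$ gives

$$G_i(z_k(t))\,H_i(z_k(t\pm\rho))\le\epsilon^{3/4}k^{o(1)}\ll\theta,$$

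and the same with $G$ and $H$ exchanged. By (4.2), every vertex heavy at $t-\rho$ or $t+\rho$ is compatible with $a$. Hence the segments from $\gamma_k(t-\rho)$ and $\gamma_k(t+\rho)$ to $a$ lie in $S$. Apart from their endpoint $a$, they lie in $K$ and $K'$ respectively. Thus $a\in K(t)\cap K'(t)$.

Step 5. Link (L2) in case (iv). Take $\rho=1/(k\log\log k)$ and $\Lambda=\log k$. Then $\Lambda^{Ck\rho}=e^C$, and $\epsilon^{-2/\Lambda}\le e^6$ because $\epsilon\ge k^{-3}$. Lemma 4.1 gives

$$G_i(z_k(t\pm\rho))\,H_i(z_k(t\mp\rho))\le C\epsilon\ll\theta^2.$$

By (4.2), the vertices heavy at $t-\rho$ are compatible with those heavy at $t+\rho$. So $\gamma_k(t-\rho)\in K$ and $\gamma_k(t+\rho)\in K'$ lie in one member of $\mathcal F$.

Step 6. Link (L2) in case (v). Put $\omega=k\sqrt\epsilon\to0$, and take $\theta=\omega^{1/2}/k$ and $\rho=\omega^{1/3}/k$. Fix $i$. Since $S(t)$ is convex, one of $G_i,H_i$ vanishes on all of it, say $H_i$. Then $H_i(z)\le C|\pi z-t|$ on $S$. Indeed, it suffices to check this at the vertices of the polytopes $F\cap\{\pi z\ge t\}$ and $F\cap\{\pi z\le t\}$, $F\in\mathcal F$.

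By (4.3), the polynomial $q(\xi):=H_i(z_k(\xi))$ satisfies

$$0\le q(\xi)\le C(|\xi-t|+\sqrt\epsilon),\qquad\forall\xi\in\Xi.$$

So the polynomial $\tilde q(\xi):=(q(\xi)-q(t))/(\xi-t)$ is bounded by $C$ where $|\xi-t|\ge\sqrt\epsilon$. By (4.1), $\|\tilde q\|\le C+C\omega\|\tilde q\|$, and hence $\|\tilde q\|\le C$. Using (4.1) once more, we obtain

$$q(t+\rho)+q(t-\rho)=2q(t)+\rho\,\big(\tilde q(t+\rho)-\tilde q(t-\rho)\big)\le C(\sqrt\epsilon+k\rho^2)\ll\theta.$$

Both terms on the left are nonnegative. By (4.2), $H_i$ vanishes at every vertex heavy at $t-\rho$ or $t+\rho$. Thus, for each $i$, one of $G_i,H_i$ vanishes at both $\gamma_k(t-\rho)$ and $\gamma_k(t+\rho)$. These two points are compatible, and (L2) follows. ∎

*Proof of Theorem 2.1.* By Proposition 3.1, only the lower bounds remain. We first recall Mahler's argument [11]. For a polynomial $p$ of degree $L$, let $\mathcal M(p)$ be the geometric mean of $|p(\cos\varphi)|$ over $[0,2\pi]$. This is the Mahler measure of the polynomial $w^Lp((w+w^{-1})/2)$ of degree $2L$, so $\mathcal M(p)\le\|p\|\le4^L\mathcal M(p)$. Since $\mathcal M$ is multiplicative,

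$$\|p\|\,\|q\|\le16^k\|pq\|\qquad\text{whenever }\deg p,\deg q\le k. \tag{4.4}$$

Suppose that (C1) fails. By compactness, $B(a,a)+B(a,b)+B(b,b)\ge c$ for all $a,b\in P$ above $-1$ and $1$ respectively. If $a,b$ are the endpoints of a rule of degree at most $k$ and residual $\tau_k$, then (4.4) bounds this sum by $6m\,16^k\tau_k$. Hence $\tau_k\ge c\,16^{-k}>0$ in all types other than 1.

In types 3–7, suppose that the asserted lower bound fails. Since every $\tau_k$ is positive, the ratio of $\tau_k$ to the asserted order tends to zero along a sequence $k\to\infty$. Proposition 4.1 then shows that the system has a smaller type, a contradiction. The last assertion follows in the same way from part (v). ∎

## 5. Monotone problems and two stage SMPECs

Convexity of the equilibrium sets removes three types.

**COROLLARY 5.1. (Convex equilibrium sets)** *Suppose that $S(\xi)$ is nonempty and convex for every $\xi\in\Xi$. Then the type is 1, 3, 4 or 5. Accordingly, $\tau_k$ is zero or has exact order $k^{-2}$, $(\log k/k)^2$ or $1/k$.*

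*Proof.* Condition (C5) holds by convexity. In view of Theorem 2.1, it remains to show that (C2) implies (C1).

Let $F,F'\in\mathcal F$ have points above $J_j$. They have relative interior points above the same $\xi\in J_j$, and these points are compatible because $S(\xi)$ is convex. So $F\cup F'$ lies in a member of $\mathcal F$. Hence there is a largest $F_j\in\mathcal F$ with points above $J_j$.

A face which gives (L2) at $t_j$ lies in both $F_j$ and $F_{j+1}$. Each of these then has points above both intervals, so $F_j=F_{j+1}$. Under (C2), therefore, $F_1$ projects onto $\Xi$. ∎

**COROLLARY 5.2. (Monotone LCPs)** *Let $G=y$ and $H=My+q^0+\xi q^1$, where $M+M^T$ is positive semidefinite. Suppose that $S(\xi)\ne\emptyset$ for every $\xi\in\Xi$.*

*(i) If $y^Tq^1$ is nonconstant on $S(t)$ for some $t\in(-1,1)$, then $\tau_k\asymp1/k$.*

*(ii) Otherwise, $\tau_k=0$ if there is an affine selection, and $\tau_k\asymp k^{-2}$ if there is none.*

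*Proof.* Let $z=(t,y)$ and $z'=(t,y')$ belong to $S(t)$, and put $\Delta=y-y'$. By (2.1), $0\le B(z,z')=-\Delta^TM\Delta\le0$. So $S(t)$ is convex and $(M+M^T)\Delta=0$. For $v\in P$ it follows that $B(z,v)-B(z',v)=\Delta^T(q^0+(\pi v)q^1)$. The left side vanishes for $v=z$. Therefore

$$B(z,v)-B(z',v)=(\pi v-t)\,\Delta^Tq^1,\qquad\forall v\in P. \tag{5.1}$$

Since $B\ge0$, the points of $S^+(t)$ minimize $y^Tq^1$ over $S(t)$, and the points of $S^-(t)$ maximize it.

In case (i), the sets $S^-(t)$ and $S^+(t)$ are therefore disjoint. Away from the breakpoints both equal $S(t)$, so $t$ is a breakpoint. Link (L4) is impossible there, and the type is 5 by Corollary 5.1.

In case (ii), let $K$ be a branch adjacent to an interior breakpoint $t$. Some $u\in K$ is compatible with some point of $K(t)$. By (5.1), $u$ is compatible with all of $S(t)$, so $K(t)=S(t)$. Hence (C3) holds, and Corollary 5.1 completes the proof. ∎

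We now restore the first stage and allow a vector parameter, distributed on $[-1,1]^d$. Consider

$$\text{(SMPEC)}\qquad\begin{array}{ll}\min\limits_{x\in X,\;y(\cdot)}&\mathbb E[f(x,y(\xi),\xi)]\\ \text{s.t.}&0\le y(\xi)\perp My(\xi)+q(x)+Q\xi\ge0,\quad\forall\xi\in[-1,1]^d.\end{array} \tag{5.2}$$

Here $X$ is nonempty and compact, $q$ and $f$ are continuous, and $f$ is Lipschitz in $y$ uniformly in $(x,\xi)$. The matrix $M$ is a P-matrix, meaning that all its principal minors are positive. The second stage then has a unique solution $y^*(x,\xi)$ [7]. Let $v^*$ be the optimal value of (5.2). Let $v_{k,\tau}$ be the optimal value when complementarity is relaxed as in (1.2) and $y(\cdot)$ is a polynomial of total degree at most $k$.

**THEOREM 5.1. (Coupling of degree and relaxation)**

*(i) There is a constant $C$ such that, if $k\ge6d$ and $k^2\tau\ge C$, then every $x\in X$ admits a feasible polynomial rule and $|v_{k,\tau}-v^*|\le C\sqrt\tau$.*

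*(ii) If $y^*(x,\cdot)$ is not affine on the cube, then there is $c(x)>0$ such that $x$ admits a feasible rule of degree at most $k$, $k\ge1$, only when $k^2\tau\ge c(x)$.*

*Proof.* We use the error bound of Mathias and Pang [12]. For all vectors $y$ and $b$, the distance from $y$ to the solution of the LCP with data $(M,b)$ is at most $C_M\|\min\{y,My+b\}\|$, where $C_M$ depends only on $M$. It implies that $y^*(x,\cdot)$ is Lipschitz uniformly in $x$. It also implies that every feasible rule at level $\tau$ is uniformly within $C\sqrt\tau$ of $y^*(x,\cdot)$.

Part (i). Apply Lemma 3.1 independently in each coordinate, with $r=2$ and degree $\lfloor k/d\rfloor$. The resulting random vector $\eta_\xi$ has mean $\xi$ and satisfies $\mathbb E\|\eta_\xi-\xi\|^2\le Ck^{-2}$. The polynomial $\mathbb E[y^*(x,\eta_\xi)]$ has total degree at most $k$ and satisfies the linear inequalities. By the computations in (2.1) and (3.4), its residual is at most $Ck^{-2}$, uniformly in $x$. The estimate of the value now follows from the error bound and the Lipschitz continuity of $f$.

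Part (ii). Restrict to a segment on which $y^*(x,\cdot)$ is not affine. Rules with residual at most 1 stay in a fixed box, so the standing assumption can be imposed. The unique selection is continuous and not affine. By Lemma 2.1(iii) and Corollary 5.1, the restricted problem has $\tau_k\ge ck^{-2}$. ∎

## 6. Examples

We show that all seven types occur. Type 3 with $\tau_k\asymp k^{-2}$ is given by $0\le y\perp y-\xi\ge0$, $y\le2$, whose unique selection is $\max\{\xi,0\}$. The first example gives types 1 and 2, and the other end of type 3.

**EXAMPLE 6.1.** Let $G=y_1$ and $H=y_2$, and let $P$ be defined by $|\xi|\le1$ and

$$\max\{0,\xi-\alpha\}\le y_1\le4,\qquad\max\{0,-\xi-\alpha\}\le y_2\le4.$$

The faces $\{y_1=0\}$ and $\{y_2=0\}$ project onto $[-1,\alpha]$ and $[-\alpha,1]$, and both contain the points $(\xi,0,0)$ with $|\xi|\le\alpha$. Hence the type is 1, 2 and 3 for $\alpha=1$, $1/2$ and $0$ respectively.

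**PROPOSITION 6.1. (Attainment of the iterated logarithm)** *In Example 6.1 with $\alpha=0$, we have $\tau_k\asymp(k\log\log k)^{-2}$.*

*Proof.* The lower bound is part of Theorem 2.1. For the upper bound, let $k$ be large, take $r$ and $h=h_k$ as in (3.3), and put $L=\lfloor(\log k)/5\rfloor$.

Step 1. Let $x_j=\sin\frac{(2j-1)\pi}{4L}$, $j=1,\dots,L$, be the positive zeros of the Chebyshev polynomial $T_{2L}$. Then $\Sigma:=\sum_j1/x_j\ge(2L/\pi)\log L$. With $u=\xi/(4h)$, define

$$p(\xi):=\frac{2h}{\Sigma}\prod_{j=1}^L\Big(1+\frac u{x_j}\Big)^2.$$

This polynomial is nonnegative, and $p(\xi)\ge(2h/\Sigma)(1+2u\Sigma)\ge\xi$ for $\xi\ge0$. Moreover,

$$p(\xi)p(-\xi)=\frac{4h^2}{\Sigma^2}\,T_{2L}(u)^2\le\frac{4h^2}{\Sigma^2}\qquad\text{for }|\xi|\le4h. \tag{6.1}$$

Since $\prod_jx_j^{-2}=2^{2L-1}$, we also have $p(\xi)\le h(2+2|u|)^{2L}$ for all $\xi$. In particular, $p(\xi)\le h\,8^{2L}\le hk^{0.84}\le1$ for $|u|\le3$.

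Step 2. Define polynomials with values in $[0,1]$ by

$$\chi_1(\xi):=\operatorname{Prob}\{-h\le\eta_\xi\le5h\},\qquad\chi_2(\xi):=\operatorname{Prob}\{\eta_\xi\ge3h\}.$$

Put $y_1:=2p\chi_1+2\chi_2$ and $y_2(\xi):=y_1(-\xi)$. Both have degree at most $2k$.

For $|u|\ge3$, the distance from $\xi$ to $[-h,5h]$ is at least $2h|u|$. By (3.3) and $r\ge2L$,

$$p(\xi)\chi_1(\xi)\le h\,(2+2|u|)^{2L}\,k^{-4}\,(2|u|)^{-2r}\le k^{-4}.$$

Together with Step 1, this shows that $0\le y_1\le4$. By (3.3), $\chi_1\ge1/2$ on $[0,4h]$ and $\chi_2\ge1/2$ on $[4h,1]$. Hence $y_1(\xi)\ge\xi$, and $(\xi,y_1,y_2)$ is a rule.

Step 3. By (3.3), $\chi_1\le k^{-4}$ for $\xi\le-2h$, and $\chi_2\le k^{-4}$ for $\xi\le2h$. So $y_1\le4k^{-4}$ on $[-1,-2h]$, and $y_1y_2\le16k^{-4}$ for $|\xi|\ge2h$. For $|\xi|\le2h$, we have $y_1\le2p+2k^{-4}$, and (6.1) applies. Altogether,

$$\tau_{2k}\le\frac{16h^2}{\Sigma^2}+Ck^{-4}\le\frac{C}{(k\log\log k)^2}.$$

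Since $\tau_k$ is nonincreasing, the result follows. ∎

**EXAMPLE 6.2.** The remaining types arise from the LCP

$$0\le y_1\perp y_2-\xi+\phi\ge0,\qquad0\le y_2\perp1-y_1\ge0,$$

for different choices of the term $\phi$. We bound all components of $y$ by 3.

(a) Let $\phi=0$. The equilibria have $y_2=\max\{\xi,0\}$, with $y_1=0$ for $\xi<0$, $y_1=1$ for $\xi>0$, and $y_1\in[0,1]$ at $\xi=0$. The problem is monotone and $y^Tq^1=-y_1$. By Corollary 5.2, it has type 5.

(b) Let $\phi=y_3$, and add the pair $0\le y_3\perp y_3\ge0$. The equilibria are those of (a), with $y_3=0$, so there is no continuous selection. However, the point $(\xi,y)=(1,0,0,1)$ of $P$ is compatible with all of $S(0)$. Thus $S^+(0)=S(0)$, and the type is 4.

(c) Let $\phi=0$, and add the pair $0\le y_3\perp y_3-y_1+1/2\ge0$. Now $S(0)$ is the broken line $y_3=\max\{y_1-1/2,0\}$, $0\le y_1\le1$, $y_2=0$. If a point of $S(0)$ has $y_1>0$, every point compatible with it has $\xi\ge0$. If it has $y_1<1$, every such point has $\xi\le0$. So $S^-(0)$ and $S^+(0)$ are the two ends of the broken line. They are not compatible, and the type is 6.

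(d) Let $\phi=1/2-y_1$. The set $S$ is a Z-shaped arc. It consists of a part with $y_1=0$ for $\xi\le1/2$, a part with $y_1=1/2-\xi$ for $|\xi|\le1/2$, and a part with $y_1=1$ for $\xi\ge-1/2$. The fibres are finite, so (C6) would give a continuous selection, and none exists. The type is 7, although an equilibrium exists for every $\xi$.

Two questions remain open here. We do not know whether a system of type 3 can have an order strictly between $(k\log\log k)^{-2}$ and $k^{-2}$. For a vector parameter, the lower bounds of Theorem 2.1 apply along every segment of the uncertainty set, but we have not obtained a classification.

## REFERENCES

[1] D. Bampou and D. Kuhn, *Polynomial approximations for continuous linear programs*, SIAM J. Optim., 22 (2012), pp. 628–648.

[2] A. Ben-Tal, A. Goryashko, E. Guslitzer and A. Nemirovski, *Adjustable robust solutions of uncertain linear programs*, Math. Program., 99 (2004), pp. 351–376.

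[3] C. Biefel, F. Liers, J. Rolfes and M. Schmidt, *Affinely adjustable robust linear complementarity problems*, SIAM J. Optim., 32 (2022), pp. 152–172.

[4] C. Biefel and M. Schmidt, *On the relation between affinely adjustable robust linear complementarity and mixed-integer linear feasibility problems*, arXiv:2208.13445.

[5] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

[6] X. Chen, H. Sun and H. Xu, *Discrete approximation of two-stage stochastic and distributionally robust linear complementarity problems*, Math. Program., 177 (2019), pp. 255–289.

[7] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, SIAM, Philadelphia, 2009.

[8] J. F. Fernando, *On a Nash curve selection lemma through finitely many points*, arXiv:2504.03348.

[9] I. Gavrea, H. H. Gonska and D. P. Kacsó, *A class of discretely defined positive linear operators satisfying DeVore–Gopengauz inequalities*, Rev. Anal. Numér. Théor. Approx., 27 (1998), pp. 263–275.

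[10] Y. Liu and H. Xu, *Entropic approximation for mathematical programs with robust equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 933–958.

[11] K. Mahler, *An application of Jensen's formula to polynomials*, Mathematika, 7 (1960), pp. 98–100.

[12] R. Mathias and J.-S. Pang, *Error bounds for the linear complementarity problem with a P-matrix*, Linear Algebra Appl., 132 (1990), pp. 123–136.

[13] I. E. Pritsker, *Products of polynomials in uniform norms*, Trans. Amer. Math. Soc., 353 (2001), pp. 3971–3993.

[14] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, UK, 1995.

[15] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

[16] Y. Xie and U. V. Shanbhag, *On robust solutions to uncertain linear complementarity problems and their variants*, SIAM J. Optim., 26 (2016), pp. 2120–2159.
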